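# ASYMPTOTICALLY EFFICIENT CONFIDENCE BANDS UNDER A BINDING FIRST-ORDER SHAPE RESTRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-increasing returns to scale and the Slutsky inequality are first-order differential inequalities. This paper determines the smallest asymptotic width, including its constant, of a uniformly valid confidence band for a conditional mean function where one such inequality binds or nearly binds. The inequality may be nonlinear. There are $d\ge2$ covariates, and the derivatives of order $s$ have a known bound that is not attained. Here $s\ge3$, or $s\ge2$ if the inequality is affine in the gradient. The paper constructs a band that has uniform asymptotic coverage on the whole support and does not estimate the binding set. Inside that set its width is of order $(\log n/n)^{s/(2s+d-1)}$, the rate for one covariate fewer. If the set has a piecewise smooth boundary, no band that is uniformly valid under normal errors improves on the constant in a local minimax sense. In a two-input constant-returns example, this constant is at least 30 percent larger than that of an oracle who knows that the inequality binds.

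## 1. INTRODUCTION

Let $Y$ be a real-valued outcome and $X$ a vector of covariates with support $D=[0,1]^d$. This paper asks how narrow a confidence band for

$$f(x)=E(Y\mid X=x)$$

can be when $f$ satisfies a shape restriction and coverage must hold uniformly over the functions that satisfy it.

Horowitz and Lee (2015, 2017) give a band under possibly nonlinear restrictions. They impose the restriction on a grid and estimate which constraints bind. Theorem 5.2 of their 2015 paper shows that the resulting estimator is asymptotically normal, as if the binding constraints were known. The theorem assumes homoscedasticity and excludes constraints that almost bind. As their Section 5.3 explains, it does not hold uniformly. The remedy proposed there restores uniformity but gives up the asymptotic gain from the restriction.

Uniformly valid methods are now available. See Freyberger and Reeves (2018), Chen et al. (2021), and Chernozhukov, Newey, and Santos (2023). These papers do not determine the smallest attainable width. Dümbgen (2003) obtains sharp constants for monotone and convex functions of one variable, and Datta, Mukherjee, and Sen (2024) extend his analysis to several variables. Their local constants are informative where the restriction holds strictly and degenerate where it binds. Datta, Mukherjee, and Sen also obtain faster rates, without sharp constants, when some covariates are irrelevant. Kwon and Kwon (2020) find adaptation rates for intervals at a point under partial monotonicity and Hölder smoothness of order at most one. They use the theory of Cai and Low (2004) and Armstrong and Kolesár (2018), which requires a convex parameter space. The Slutsky inequality does not define one.

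This paper has three main results. All assume a known bound on the derivatives of order $s$.

1. A single band has uniform asymptotic coverage over all of $D$, under any closed shape restriction and with heteroscedastic errors (Theorem 5.1).
2. Suppose that $d\ge2$ and that a first-order inequality binds, or nearly binds, on an open set. Under the smoothness conditions of Assumptions 2 and 3, the width of the band there is at most $(\log n/n)^{s/(2s+d-1)}$ times a constant given by a convex program (Theorem 5.2).
3. If the binding set has a piecewise smooth boundary and the errors are normal, no uniformly valid band has a smaller constant in the local minimax sense (Theorem 5.3). The upper and lower bounds concern the same criterion, average width.

The same band is also efficient where the restriction is slack. With four derivatives and two covariates, the setting of the bivariate results of Horowitz and Lee, the rates are $(\log n/n)^{4/9}$ where the inequality binds and $(\log n/n)^{2/5}$ where it is slack. To my knowledge, no sharp constant was previously known for a band at a binding restriction of this kind.

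The gain arises because a binding inequality transports information along its characteristic curves. Uniform validity limits the gain. An oracle may treat the restriction as an equation and average along the whole curve, whereas a valid upper boundary draws its information mainly from one side of the point and a valid lower boundary from the other.

The results have costs that those of Horowitz and Lee do not have. The derivative bound must be specified, as is usual for uniform inference (Low 1997). Efficiency is not established where a higher-order restriction binds or where several restrictions bind together.

Several ideas are borrowed. Bands formed as envelopes of regions defined by residual sums appear in Davies, Kovac, and Meise (2009). The link between sharp sup-norm constants and optimal recovery is due to Korostelev (1993) and Donoho (1994); Gaïffas (2007) treats random designs. The constant in the slack case is a local version of theirs. Lower bounds based on many disjoint perturbations are used by Korostelev (1993) and Dümbgen (2003).

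Section 2 outlines the method, and Section 3 defines it. Section 4 describes the binding set and the efficiency constants. Section 5 states the theorems. Section 6 gives examples, and Section 7 concludes. The proofs are in Section 8.

## 2. A GUIDE TO IMPLEMENTATION

1. Specify the derivative bound and the shape restriction.
2. Use a small fraction of the sample to estimate $f$ and the conditional variance of $Y$.
3. Estimate the characteristic curves of the restriction by solving (3.2).
4. Retain the functions that satisfy the restriction, are near the preliminary estimate, and pass the residual tests (3.4).
5. At each $x$, report the smallest and largest values of the retained functions.

## 3. THE ESTIMATORS AND THE BAND

### 3.1 *The Model and the Preliminary Estimators*

Fix an integer $s\ge2$, a constant $M>0$, and any norm $|\cdot|$ on symmetric tensors of order $s$. Let $\mathcal S$ be the set of functions on $D$ whose derivatives of order $s-1$ are Lipschitz and that satisfy $|f|\le M$ and $|\nabla^sf|\le M$ almost everywhere. Write $\|\cdot\|$ for the supremum norm on $D$. A shape restriction is a closed set $\mathcal F\subset\mathcal S$.

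**Assumption 1:** The data are an independent random sample of size $n$ from $Y=f(X)+U$ with $f\in\mathcal F$. For some $c_0>0$ and a known $q>2+d/s$: (i) $X$ has a density with $c_0\le f_X\le1/c_0$ on $D$. (ii) $E(U\mid X)=0$ and $E(U^2\mid X=x)=\sigma^2(x)$, where $c_0\le\sigma\le1/c_0$ and $\sigma$ has Lipschitz constant $1/c_0$. (iii) $E|U|^q\le1/c_0$.

Three moments suffice if $s=4$ and $d\le3$.

Call the first $\lceil n/\log n\rceil$ observations the pilot sample. Partition $D$ into cubes $Q$ of side $1/\lceil n^{1/(2s+d)}\rceil$. Let $\tilde g$ be a measurable minimizer over $f\in\mathcal S$ of

$$\max_Q\Big|\sum_{\text{pilot }i:\ X_i\in Q}[Y_i-f(X_i)]\Big|.$$

On each cube of a second partition, of side $1/\lceil\log n\rceil$, let $\tilde\sigma^2$ be the average squared pilot residual. Set it to 1 if that average is zero or undefined. Define $\rho_n=n^{-s/(2s+d)}(\log n)^2$.

**Proposition 1:** Let Assumption 1 hold. For some $C$, the probability that $\|\tilde g-f\|\le\rho_n$ and $\|\tilde\sigma-\sigma\|\le C/\log n$ tends to 1, uniformly over the distributions that the assumption allows. ■

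### 3.2 *First-Order Restrictions and the Band*

Write $x=(x_1,\bar x)$, and let $\bar\nabla$ be the gradient with respect to $\bar x$. A first-order restriction is

$$Af(x)\equiv\partial_1f(x)+H[x,f(x),\bar\nabla f(x)]\le0,\qquad x\in D.\tag{3.1}$$

Denote the arguments of $H$ by $(x,r,p)$. Monotonicity in $x_1$ is $H=0$. Non-increasing returns to scale, in logarithms, is $H=\sum_jp_j-1$. The Slutsky inequality, with price $x_1$ and income $x_2$, is $H=rp$.

**Assumption 2:** (i) Every $f\in\mathcal F$ satisfies (3.1). (ii) $H$ is three times continuously differentiable. (iii) Either $s\ge3$, or $s=2$ and $H$ is affine in $p$.

Put $\tilde v(x)=H_p[x,\tilde g(x),\bar\nabla\tilde g(x)]$, and extend $\tilde v$ to $\mathbb R^d$ by nearest-point projection onto $D$. It is bounded and Lipschitz, with non-random constants. Let $\tilde\zeta_\tau(x)$ be the value at time $\tau$ of the solution of

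$$\dot\xi(t)=\tilde v[t,\xi(t)],\qquad\xi(x_1)=\bar x.\tag{3.2}$$

For $k\ge1$ define

$$h_k=\left(\frac{2k}{2s+k}\,\frac{\log n}{n}\right)^{1/(2s+k)},\qquad w_k=h_k^s.$$

Let $h_0=1$ and $w_0=n^{-1/2}$.

Let $m$ range over the powers $2,4,8,\dots$ that do not exceed $\max(2,\log\log n)$. A *step function of level $m$* is a function $\psi$ on $\mathbb R^d$ that vanishes outside $[-m,m)^d$, is constant on the half-open cubes of the grid with mesh $1/m$, and takes values in $\{0,\pm1/m,\dots,\pm1\}$. There are two families of test functions of level $m$:

$$\begin{aligned}k=d:&\quad b(x)=\psi(x/h_d-j),&&j\in\mathbb Z^d;\\k=d-1:&\quad b(x)=\psi[x_1,\tilde\zeta_\tau(x)/h_{d-1}-j],&&j\in\mathbb Z^{d-1},\ \tau\in\{0,1/m,\dots,1\}.\end{aligned}$$

The second family is omitted if no first-order restriction is imposed. Let $N_{km}$ count the members of family $k$ and level $m$ that do not vanish on all of $D$. For $\alpha\in(0,1)$ put

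$$c_{km}=[1+(\log n)^{-1/2}][2\log(4mN_{km}/\alpha)]^{1/2},\qquad\Lambda_n=n^{1/q}(\log n)^3.$$

There are $\exp[o(\log n)]$ step functions. Therefore, for $k\ge1$,

$$c_{km}^2\le[1+o(1)]\,nw_k^2h_k^k,\qquad nw_k^2h_k^k=[2+o(1)]\log h_k^{-k}.\tag{3.3}$$

Let $\hat{\mathcal F}$ be the set of $f\in\mathcal F$ such that $\|f-\tilde g\|\le\rho_n$ and, for every test function $b$ of each family $k$ and level $m$,

$$\left|\sum_i\frac{b(X_i)[Y_i-f(X_i)]}{\tilde\sigma^2(X_i)}\right|\le c_{km}\left[\sum_i\frac{b(X_i)^2}{\tilde\sigma^2(X_i)}\right]^{1/2}+\Lambda_n.\tag{3.4}$$

The sums are over observations outside the pilot sample. The band is

$$\hat I(x)=\Big[\min_{f\in\hat{\mathcal F}}f(x),\ \max_{f\in\hat{\mathcal F}}f(x)\Big].$$

It is empty if $\hat{\mathcal F}$ is empty.

## 4. THE BINDING SET AND THE EFFICIENCY CONSTANTS

Width is evaluated near a fixed function $g$. Nothing in this section is needed to compute the band.

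**Assumption 3:** (i) $g\in\mathcal F$ is $s$ times continuously differentiable, with $|g|<M$ and $|\nabla^sg|<M$ on $D$. (ii) $f_X$ is continuous on $D$.

Write $\iota=f_X/\sigma^2$. Under Assumption 2, let $v$ and $a$ be $H_p$ and $H_r$ evaluated at $(x,g,\bar\nabla g)$. Then $v$ is $C^2$ and $a$ is $C^1$. The linearization of $A$ at $g$ is

$$Lu=\partial_1u+v\cdot\bar\nabla u+au.$$

There are two cases.

**Case B (binding).** Here $d\ge2$, Assumption 2 holds, and $\mathcal F$ contains every $f\in\mathcal S$ with $Af\le0$ and $\|f-g\|$ sufficiently small. Set $k=d-1$. Let $O$ be the interior in $\mathbb R^d$ of

$$\mathcal B=\{x\in D:Ag(x)=0\}.$$

Let $\Delta\in C^s(D)$ either be zero or satisfy $L\Delta<0$ on $D$. Put $\beta=-L\Delta$ and $g_n=g+w_k\Delta$. Then $Ag_n=Ag-w_k\beta+O(w_k^2)$, so $g_n\in\mathcal F$ for large $n$. The restriction binds on $O$ if $\Delta=0$ and nearly binds otherwise.

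**Case S (slack).** Set $k=d$ and $g_n=g$. Let $O\subset D$ be an open subset of $\mathbb R^d$ with the following property. For each compact $E\subset O$, $\mathcal F$ contains every $f\in\mathcal S$ that equals $g$ outside $E$ and has $\|f-g\|$ sufficiently small. This holds if $\mathcal F$ is defined by finitely many continuous inequalities in derivatives of order below $s$, all strict at $g$ on $O$.

From now on write $h=h_k$ and $w=w_k$.

In Case B, fix compactly supported extensions of $g,v,a,\beta$, and $\iota$ to $\mathbb R^d$ that preserve their smoothness, with $\iota\ge0$. Let $x=(t_0,\bar x)\in O$. The *characteristic* through $x$ is $\gamma(t)=(t,\xi(t))$, where $\dot\xi=v(\gamma)$ and $\xi(t_0)=\bar x$. Let $(t_-,t_+)$ be the largest interval containing $t_0$ on which $\gamma\in O$. Define

$$J(t)=\frac{\partial\xi(t)}{\partial\bar x},\qquad e(t)=\exp\Big[-\int_{t_0}^ta(\gamma)\Big],\qquad\lambda(t)=e(t)^2\,\iota[\gamma(t)]\det J(t).$$

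Define the linear map $Z(t):\mathbb R^d\to\mathbb R^k$ by $Z(t)y=J(t)^{-1}\{\bar y-v[\gamma(t)]y_1\}$. For a tensor $\Theta$ on $\mathbb R^k$, write $Z^*\Theta=\Theta(Z\cdot,\dots,Z\cdot)$.

Let $\Phi(x)$ be the set of smooth, compactly supported functions $\varphi(t,z)$ on $\mathbb R\times\mathbb R^k$ that satisfy the following conditions. For some $\vartheta\in(0,1)$, all $z$, and all $t$ in a neighborhood of $[t_-,t_+]$,

$$e(t)\,\partial_t\varphi(t,z)\le\vartheta\beta[\gamma(t)],\tag{4.1}$$

$$\big|\nabla^sg[\gamma(t)]+e(t)Z(t)^*\nabla_z^s\varphi(t,z)\big|\le\vartheta M.\tag{4.2}$$

In addition,

$$\int_{t_-}^{t_+}\!\!\int\lambda(t)\varphi(t,z)^2\,dz\,dt<1.\tag{4.3}$$

These convex conditions are the local forms of the shape restriction, the derivative bound, and statistical indistinguishability from $g_n$. The efficiency constants are

$$C^\pm(x)=\sup_{\varphi\in\Phi(x)}\pm\varphi(t_0,0).$$

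In Case S there is no variable $t$. The set $\Phi(x)$ consists of the smooth, compactly supported $\varphi$ on $\mathbb R^d$ with $|\nabla^sg(x)+\nabla^s\varphi|<M$ and $\iota(x)\int\varphi^2<1$, and $C^\pm(x)=\sup\pm\varphi(0)$.

**Proposition 2:** Under Assumptions 1 and 3, in either case, $C^+$ and $C^-$ are Borel, positive, and bounded on compact subsets of $O$. ■

In Case B, call $x\in O$ *regular* if $\gamma$ is outside $\mathcal B$ at times arbitrarily close to $t_-$ and at times arbitrarily close to $t_+$. In Case S, call every $x\in O$ regular.

Say that $\mathcal B$ has a *piecewise smooth boundary* if $\mathcal B=\{x:G_l(x)\le0\text{ for all }l\}$ for finitely many $C^1$ functions $G_l$ with $\nabla G_l\ne0$ on $\{G_l=0\}$. This includes $\mathcal B=D$. Almost every point of $O$ is then regular. To see this, apply Sard's theorem to the map that sends a point of $\{G_l=0\}$ along its characteristic to time 0. The characteristics tangent to one of these surfaces fill a null set. Every other characteristic leaves $\mathcal B$ on reaching its boundary.

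## 5. COVERAGE AND WIDTH OF THE BAND

### 5.1 *Coverage*

**Theorem 5.1:** Let $\mathcal F$ be any closed subset of $\mathcal S$. Then

$$\liminf_{n\to\infty}\ \inf P[f(x)\in\hat I(x)\text{ for all }x\in D]\ge1-\alpha,$$

where the infimum is over all $f\in\mathcal F$ and all distributions of $(X,U)$ that satisfy Assumption 1 with given $c_0$ and $q$. ■

No separation between binding and non-binding constraints is required.

### 5.2 *Width*

Call $f_n\in\mathcal F$ a *local sequence* if $\|f_n-g_n\|=O(w)$ and $\int_D|f_n-g_n|=o(w)$. An example is $f_n=g_n$. For real $\varepsilon$, define the possibly empty interval

$$I_n(x,\varepsilon)=\big[g_n(x)-\{C^-(x)+\varepsilon\}w,\ \ g_n(x)+\{C^+(x)+\varepsilon\}w\big].$$

For compact $E\subset O$ put $W(E)=\int_E(C^++C^-)$. Let $\operatorname{Leb}$ denote Lebesgue measure and $|I|$ the length of an interval.

**Theorem 5.2:** Let Assumptions 1 and 3 hold, in Case B or Case S. Let $E\subset O$ be compact. Suppose the data are generated by a local sequence $f_n$ and a fixed distribution of $(X,U)$. Then:

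(i) $\sup_{f\in\hat{\mathcal F}}\sup_E|f-g_n|=O_p(w)$.

(ii) For every $\varepsilon>0$, $\operatorname{Leb}\{x\in E:\hat I(x)\not\subset I_n(x,\varepsilon)\}\to^p0$.

(iii) $\int_E|\hat I(x)|\,dx\le[W(E)+o_p(1)]\,w$.

If $d=1$ and the other conditions of Case B hold, then (i) holds with $w=n^{-1/2}$. ■

### 5.3 *The Limit Imposed by Uniformity*

**Theorem 5.3:** Let Assumptions 1 and 3 hold, in Case B or Case S, and let $U\mid X=x\sim N[0,\sigma^2(x)]$. Let $E\subset O$ be compact, with almost all of its points regular. Let $I(x)$ be any sequence of jointly measurable bands such that

$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F}P_f[f(x)\in I(x)\text{ for all }x\in D]\ge1-\alpha.$$

The bands may depend on $g,\Delta,f_X$, and $\sigma$. For every $\varepsilon>0$ there is a local sequence $f_n$ such that, with $P_{f_n}$-probability at least $1-\alpha-o(1)$,

$$\operatorname{Leb}\{x\in E:I_n(x,-\varepsilon)\not\subset I(x)\}\le\varepsilon\quad\text{and}\quad\int_E|I(x)|\,dx\ge[W(E)-\varepsilon]\,w.\ \ ■$$

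Thus $W(E)w$ is the exact local minimax integrated width, and $\hat I$ attains it without knowledge of $g$, $\mathcal B$, or $\Delta$. Each of the two boundaries is efficient. The constants do not depend on $\alpha$, so the use of a union bound in (3.4) costs nothing to first order.

## 6. EXAMPLES

### 6.1 *The Slutsky Inequality*

Here $d=2$, $v=g$, and $a=\partial_2g$. On $O$, $g$ is constant along characteristics, so they are straight lines along which income changes just enough to compensate the change in price. The program (4.1)–(4.3) has

$$J(t)=1+(t-t_0)\partial_2g(x),\qquad e=1/J,\qquad\lambda=\iota(\gamma)/J.$$

For the perfect-complements demand function $g=(x_2+1)/(x_1+1)$, $\mathcal B=D$. If $M$ is large enough for Assumption 3, Theorems 5.2 and 5.3 apply to every compact subset of the interior of $D$.

### 6.2 *Returns to Scale*

Let $d=s=2$ and $\mathcal F=\{f\in\mathcal S:\partial_1f+\partial_2f\le1\}$, with the spectral norm on Hessians. Let $g$ be the logarithm of a Cobb–Douglas function with constant returns, and let $\Delta=0$. Then $w=[(2/5)\log n/n]^{2/5}$. The information along the ray through $x$, from smaller and from larger firms respectively, is

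$$\mathcal I_-(x)=\int_{t_-}^{t_0}\iota(\gamma),\qquad\mathcal I_+(x)=\int_{t_0}^{t_+}\iota(\gamma).$$

The *oracle band* is $\hat I$ computed with $\mathcal F$ replaced by $\{f\in\mathcal S:\partial_1f+\partial_2f=1\}$.

**Corollary 6.1:** In this example, under Assumptions 1 and 3, at every interior point of $D$,

$$0.842\,(M/2)^{1/5}\,\mathcal I_\mp^{-2/5}\le C^\pm\le0.854\,(M/2)^{1/5}\,\mathcal I_\mp^{-2/5}.$$

When $f_n=g$, the oracle band satisfies Theorem 5.2 with both constants replaced by

$$C^0=0.854\,(M/2)^{1/5}(\mathcal I_-+\mathcal I_+)^{-2/5}.$$

Moreover, $C^++C^-\ge1.30\,(2C^0)$. ■

The oracle's rate survives the requirement of uniform validity, but its constant does not.

## 7. CONCLUSIONS

Under a known derivative bound, a binding first-order restriction removes one dimension from the problem of forming a uniformly valid band. This paper has found the exact constant in the resulting width at regular points and a band that attains it. The band also attains the corresponding constants where the restriction nearly binds or is slack.

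The theory is first order, and its remainders may vanish slowly. No claim is made about finite-sample width or ease of computation. Exact constants for binding higher-order restrictions and for systems of binding inequalities are not obtained here.

## 8. PROOFS OF THEOREMS

Throughout, $C$ and $c$ are positive constants that may change from line to line.

### 8.1 *Proofs of Proposition 1 and Theorem 5.1*

The first lemma is a standard sampling inequality; compare Narcowich, Ward, and Wendland (2005).

**Lemma 8.1:** There is a $C_0$ with the following property. Let $Q$ be a cube of side at least $C_0r$ on which $|\nabla^su|\le M'$ almost everywhere. Suppose that each point of $Q$ is within distance $r$ of a point of $Q$ where $|u|\le\delta$. Then $|\nabla^ju|\le Cr^{-j}(\delta+M'r^s)$ on $Q$ for $0\le j<s$.

*Proof:* Take a subcube $Q'$ of side $C_0r$, with $C_0\ge2$. Let $P$ be the Taylor polynomial of $u$ of degree $s-1$ at its center. On the $r$-neighborhood of $Q'$ in $Q$, $|\nabla^j(u-P)|\le CM'r^{s-j}$. By equivalence of norms on polynomials, $|\nabla^jP|\le C_1(C_0r)^{-j}\sup_{Q'}|P|$ there, with $C_1\ge1$ independent of $C_0$. Hence

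$$\sup_{Q'}|P|\le\delta+CM'r^s+(C_1/C_0)\sup_{Q'}|P|.$$

Take $C_0=2C_1$. Q.E.D.

In particular, $\mathcal S$ is compact in $C^{s-1}(D)$.

Next let $T=n^{1/q}\log n$, and let $\bar U_i$ be $U_i1(|U_i|\le T)$ minus its mean given $X_i$. Then

$$E\sum_i|U_i-\bar U_i|\le2nT^{1-q}E|U|^q=o(T).$$

So $\Omega_n=\{\sum_i|U_i-\bar U_i|\le T\}$ has probability tending to 1 uniformly. Let $a_i$ be bounded weights that depend only on the covariates and on observations not included in the sum. Bernstein's inequality for $\sum a_i\bar U_i$ gives, conditionally on these variables,

$$P\Big\{\Omega_n,\ \Big|\sum a_iU_i\Big|>\Big[2\ell\sum a_i^2\sigma^2(X_i)\Big]^{1/2}+CT(\ell+1)\Big\}\le2\exp(-\ell).\tag{8.1}$$

Assumption 1 implies $1/q<s/(2s+d)$.

**Proof of Proposition 1:** All statements hold with probability tending to 1 uniformly. By Chernoff's bound, the number of pilot observations in each cube of the first partition is of exact order $n^{2s/(2s+d)}/\log n$. By (8.1) with $\ell=\log n$, the sums of the $U_i$ over these cubes are at most $Cn^{s/(2s+d)}$ in absolute value. The definition of $\tilde g$ then bounds the average of $\tilde g-f$ over the design points of each cube by $Cn^{-s/(2s+d)}\log n$. By continuity, $|\tilde g-f|$ obeys this bound at some point of each cube. Lemma 8.1 gives $\|\tilde g-f\|\le\rho_n$.

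Each cube of the second partition contains at least $cn/(\log n)^{d+1}$ pilot observations. Put $q'=\min(q/2,2)>1$. For independent centered variables, $E|\sum V_i|^{q'}\le2\sum E|V_i|^{q'}$ (von Bahr and Esseen 1965). Hence the averages of $U_i^2-\sigma^2(X_i)$ over these cubes are all $O(n^{-c})$. Replacing $U_i$ by the residual changes each root mean square by at most $\rho_n$. Finally, $\sigma$ varies by $O(1/\log n)$ on a cube. Q.E.D.

**Proof of Theorem 5.1:** Condition on a pilot sample satisfying Proposition 1. Apply (8.1) with $a_i=b(X_i)/\tilde\sigma^2(X_i)$ and $\ell=\log(4mN_{km}/\alpha)$, which is below $\log n$ for large $n$. The factor $1+(\log n)^{-1/2}$ absorbs $\sigma/\tilde\sigma$, and $\Lambda_n$ absorbs $CT(\ell+1)$. The probability that $\Omega_n$ occurs and the true $f$ violates (3.4) is therefore at most

$$\sum_{k,m}2N_{km}\frac{\alpha}{4mN_{km}}\le\alpha.$$

If $f\in\hat{\mathcal F}$, the band covers $f$ everywhere. Q.E.D.

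### 8.2 *Proof of Proposition 2*

In Case B put $\Gamma(t)=-\Delta[\gamma(t)]/e(t)$, so that $\dot\Gamma=\beta(\gamma)/e$. Call $\varphi$ on $(t_-,t_+)\times\mathbb R^k$ a *weak profile* if:

- $\varphi$ is continuous in $z$, and $\varphi-\Gamma$ is non-increasing in $t$;
- for almost every $t$, (4.2) holds with $\vartheta=1$ for the weak $z$-derivatives;
- the integral in (4.3) is at most 1.

In Case S, a weak profile is a continuous function satisfying the two defining inequalities of $\Phi(x)$ non-strictly, with weak derivatives.

**Lemma 8.2:** A weak profile is bounded on $[t',t'']\times\mathbb R^k$ by a constant that depends on $x,t',t''$ only through positive lower bounds on $t'-t_-$ and $t_+-t''$. Moreover, $-C^-(x)\le\varphi(t_0,0)\le C^+(x)$. The same conclusions hold in Case S with $t$ deleted.

*Proof:* The quantities $e$, $\lambda$, $J$, and their inverses are uniformly bounded. So (4.2) bounds $\nabla_z^s\varphi$. By (4.3), there is a time before $t'$ and a time after $t''$ at which (4.2) holds and $\int\varphi^2dz\le C$. At these times each unit cube contains a point where $|\varphi|\le C$, so Lemma 8.1 bounds $\sup_z|\varphi|$. Monotonicity gives the bound between the two times. Lemma 8.1 then bounds the lower-order $z$-derivatives for almost every $t\in[t',t'']$.

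To prove $\varphi(t_0,0)\le C^+$, modify $\varphi$ in four steps.

First, multiply it by $\theta<1$ close to 1. Since $|\nabla^sg|<M$, this creates a margin in (4.1)–(4.3).

Second, replace $t$ by $\pi(t)=t_*+r(t-t_*)$, where $t_-<t_*<t_0$ and $r<1$. This map sends a neighborhood of $[t_-,t_+]$ into a compact subinterval of $(t_-,t_+)$. If $r$ is close to 1, a margin remains. This is because the coefficients are continuous, $\lambda$ is positive, and $\beta$ is either zero or positive throughout.

Third, mollify in $(t,z)$ at a small scale. A margin remains for the same reasons and by convexity.

Fourth, multiply by $\chi(z/R)$, where $\chi$ is a smooth cutoff with values in $[0,1]$ that equals 1 near 0. This preserves (4.1) and (4.3). By Leibniz's rule and convexity, it preserves (4.2) up to $O(1/R)$.

For large $R$, and after a cutoff in $t$ outside a neighborhood of $[t_-,t_+]$, the result belongs to $\Phi(x)$. For $t$ near $t_0$ we have $\pi(t)<t_0$, and therefore

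$$\varphi[\pi(t),z]\ge\varphi(t_0,z)-C|\pi(t)-t_0|.$$

Thus the modified function can be given a value at $(t_0,0)$ that exceeds $\varphi(t_0,0)$ minus any prescribed positive amount. For $C^-$ take $t_*>t_0$. In Case S omit the second step. Q.E.D.

**Proof of Proposition 2:** Members of $\Phi(x)$ are weak profiles, so Lemma 8.2 gives local boundedness. Small bumps of either sign that are constant in $t$ near $[t_-,t_+]$ give positivity. For fixed $\varphi$, conditions (4.1)–(4.3) define an open set of triples $(x,t_-,t_+)$. Hence $C^\pm$ is a lower semicontinuous function of this triple. The functions $t_\pm(x)$ are semicontinuous, so $C^\pm$ is Borel in $x$. In Case S it is lower semicontinuous in $x$. Q.E.D.

### 8.3 *Proof of Theorem 5.2*

Work on the event of Proposition 1. The argument is written for Case B, and the changes for Case S follow each part.

**Linearization.** Let $f\in\hat{\mathcal F}$ and $u=f-g$. Since $s/(2s+d)>(s-1/2)/(2s+d-1)$,

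$$\|u\|\le2\rho_n+O(w)=o(h^{s-1/2}).$$

Lemma 8.1 gives $\|\nabla u\|=o(h^{s-3/2})$. The same bounds hold for $\tilde g-g$.

The remainder $Af-Ag-Lu$ is $O(\|u\|^2+\|\nabla u\|^2)$ in general. It is $O(\|u\|^2+\|u\|\,\|\nabla u\|)$ if $H$ is affine in $p$, and in that case $\tilde v$ does not involve $\bar\nabla\tilde g$. Assumption 2(iii) therefore gives, uniformly over $\hat{\mathcal F}$,

$$Lu\le o(w)\ \text{ on }O,\qquad\|\tilde v-v\|=o(h^{3/2}).\tag{8.2}$$

If $d=1$, the remainder is $O(\rho_n^2)=o(n^{-1/2})$, and the first bound still holds.

Thus $u/e$ is non-increasing up to $o(w)$ along any piece of a characteristic in $O$. By Gronwall's inequality, solutions of (3.2) stay within $o(h)$ of the characteristics with the same starting points while the latter remain in a compact subset of $O$.

**Part (i).** Let $E_1\subset O$ be a compact neighborhood of $E$, and fix a large level $m$. Consider the cells

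$$\{y:\ \tau\le y_1<\tau+1/m,\ \ \tilde\zeta_\tau(y)/h\in j+[0,1)^k\}$$

that lie within $C/m$ of $E_1$. They are contained in $O$, and their indicators are test functions. There are $O(h^{-k})$ of them, each with volume of exact order $h^k$.

With probability tending to 1, each cell contains a number of design points of exact order $nh^k$. By (8.1) with $\ell=\log n$, each weighted sum of errors over a cell is $O(nh^kw)$. So is the right-hand side of (3.4), by (3.3) and because $\Lambda_nw\to0$. Since $f_n-g=O(w)$, the weighted average of $u$ over each cell is $O(w)$. Each cell therefore contains a point where $u\le Cw$ and a point where $u\ge-Cw$.

Let $y\in E_1$. The solution of (3.2) through $y$ passes through a cell that wholly precedes time $y_1$ and a cell that wholly follows it. In the first, take a point where $u\le Cw$ and follow its characteristic forward to time $y_1$. In the second, take a point where $u\ge-Cw$ and follow its characteristic backward. By (8.2), this gives two points within $Ch$ of $y$ at which $u\le Cw$ and $u\ge-Cw$ respectively. Between them is a point where $|u|\le Cw$. Lemma 8.1 now shows that, with probability tending to 1,

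$$|f-g_n|\le Cw\quad\text{and}\quad|\nabla(f-g_n)|\le Cw/h\quad\text{on }E,\text{ for all }f\in\hat{\mathcal F}.\tag{8.3}$$

If $d=1$, there are finitely many cells, $c_{0m}=O(1)$, the error sums are $O_p(n^{1/2})$, and both points equal $y$. This gives the stated bound. In Case S use cubes of side $h$ as cells. Each contains a point where $|u|\le Cw$, and Lemma 8.1 gives (8.3).

**Part (ii).** For $x\in O$ with characteristic $(t,\xi(t))$, put

$$D_n(x,R)=\frac1{wh^k}\int_D1\{|\bar y-\xi(y_1)|\le Rh\}\,|f_n-g_n|(y)\,dy.$$

By Gronwall's inequality and Fubini's theorem, $\int_OD_n(x,R)\,dx\le C_Rw^{-1}\int|f_n-g_n|\to0$. Every subsequence thus has a further subsequence along which $D_n(x,R)\to0$ for almost every $x$ and all integers $R$. By dominated convergence, it suffices to show for each such $x$ that

$$P\Big\{f(x)>g_n(x)+[C^+(x)+\varepsilon]w\text{ for some }f\in\hat{\mathcal F}\Big\}\to0.\tag{8.4}$$

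The argument for the lower boundary is the same.

*Step 1: local coordinates.* Put $\Psi_n(t,z)=(t,\xi(t)+hJ(t)z)$. Let $\mu_n$ put mass $[nh^k\tilde\sigma^2(X_i)]^{-1}$ at $\Psi_n^{-1}(X_i)$ for each non-pilot observation. On $(t_-,t_+)\times\mathbb R^k$, the law of large numbers shows that $\mu_n$ converges vaguely in probability to

$$\mu(dt,dz)=\iota[\gamma(t)]\det J(t)\,dt\,dz.$$

Fix a dyadic $\tau\in(t_-,t_+)$, and let $j_n$ be the coordinatewise integer part of $\xi(\tau)/h$. Pass to a subsequence along which $\xi(\tau)/h-j_n\to z_0$. Let $\psi$ be a step function supported on a compact range of times in $(t_-,t_+)$. For large $n$, $b_n(y)=\psi[y_1,\tilde\zeta_\tau(y)/h-j_n]$ is a test function. By (8.2) and smoothness of the flow of $v$,

$$b_n[\Psi_n(t,z)]=\psi[t,J(\tau)z+z_0+o(1)]$$

uniformly for bounded $z$. The left-hand side vanishes for $|z|$ above a constant, because the flow (3.2) is bi-Lipschitz. Write $\psi^\circ(t,z)=\psi[t,J(\tau)z+z_0]$.

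For $f\in\hat{\mathcal F}$, put

$$\varphi_n(t,z)=\frac{(f-g_n)[\Psi_n(t,z)]}{w\,e(t)}.$$

Divide (3.4) by $nh^kw$. The error sum is $O_p[(nh^k)^{1/2}]$, so it contributes $O_p[(\log n)^{-1/2}]$. The term in $f_n-g_n$ contributes $O_p[D_n(x,R)]$ for some $R$, and $\Lambda_n$ contributes $o(1)$. By (3.3), uniformly over $\hat{\mathcal F}$,

$$\Big|\int(b_n\circ\Psi_n)\,e\,\varphi_n\,d\mu_n\Big|\le\Big[\int(\psi^\circ)^2d\mu\Big]^{1/2}+o_p(1).\tag{8.5}$$

Suppose that (8.4) fails. Only countably many step functions and compact sets are involved. Along a further subsequence, therefore, the foregoing limits hold almost surely, and (8.3) holds eventually on every compact subset of $O$. The event in (8.4) occurs infinitely often with positive probability. Fix such an outcome. It supplies members of $\hat{\mathcal F}$ for which $\varphi_n(t_0,0)>C^+(x)+\varepsilon$.

*Step 2: compactness.* By (8.3), $\varphi_n$ and $\nabla_z\varphi_n$ are bounded on compact sets. The characteristic through $\Psi_n(t_0,z)$ passes within $O(h^2)$ of $\Psi_n(t,z)$, and its integrating factor is $e(t)+O(h)$. Since $f-g=f-g_n+w\Delta$, (8.2) and (8.3) show that $\varphi_n-\Gamma$ is non-increasing in $t$ up to an error that tends to 0 uniformly on compact sets.

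By the Arzelà–Ascoli and Helly selection theorems, a subsequence satisfies $\varphi_n(t,\cdot)\to\varphi(t,\cdot)$ locally uniformly for every $t$, with $\varphi-\Gamma$ non-increasing. Monotonicity and equicontinuity in $z$ also give, for all $t$ outside a countable set,

$$\varphi_n(t_n,z_n)\to\varphi(t,z)\quad\text{whenever }(t_n,z_n)\to(t,z).\tag{8.6}$$

*Step 3: the limit is a weak profile.* The discontinuities of $\psi^\circ$ form a $\mu$-null set. By (8.5), (8.6), and the extended continuous mapping theorem,

$$\Big|\int\psi^\circ e\varphi\,d\mu\Big|\le\Big[\int(\psi^\circ)^2d\mu\Big]^{1/2}.$$

Multiples of the functions $\psi^\circ$ are dense in $L^2(\mu)$ on each of a sequence of boxes exhausting the domain. Hence $\int\!\!\int\lambda\varphi^2=\int e^2\varphi^2d\mu\le1$.

Now fix a $t$ at which (8.6) holds. For $y\in\mathbb R^d$ put $V_n(y)=(f-g_n)[\gamma(t)+hy]/w$. We have $\gamma(t)+hy=\Psi_n(t+hy_1,z_n)$ with $z_n\to Z(t)y$. Therefore $V_n(y)\to e(t)\varphi[t,Z(t)y]$, boundedly on compact sets. Because $w=h^s$ and $\nabla^sg$ is continuous,

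$$|\nabla^sg[\gamma(t)]+\nabla^sV_n|\le M+o(1)$$

almost everywhere on compact sets. This convex constraint passes to weak limits, giving (4.2) with $\vartheta=1$.

Thus $\varphi$ is a weak profile with $\varphi(t_0,0)\ge C^+(x)+\varepsilon$. This contradicts Lemma 8.2.

In Case S, define $D_n$ using the ball of radius $Rh$ about $x$. Take $\Psi_n(z)=x+hz$, $e=1$, $\mu=\iota(x)\,dz$, and $b_n(y)=\psi(y/h-j_n)$, with $j_n$ the integer part of $x/h$. The Arzelà–Ascoli theorem gives a locally uniform limit, and Step 3 applies with $Z$ the identity.

**Part (iii).** Apply (ii) outside its exceptional set and (i) on that set. Q.E.D.

### 8.4 *Proof of Theorem 5.3*

Put $N=h^{-k}$. The next lemma turns a solution of the linearized problem into perturbations that satisfy the nonlinear restriction exactly.

**Lemma 8.3:** Let $x$ be regular, $\varphi\in\Phi(x)$, and $\varepsilon>0$. There are a neighborhood of $x$ and an $\eta\in(0,1)$ with the following property. For large $n$ and all $y$ in the neighborhood, there are $C^s$ functions $u_y$, depending continuously on $y$, such that:

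(a) $\|u_y\|\le Cw$, and $u_y$ is supported within $Ch$ of the characteristic through $y$ (within $Ch$ of $y$ in Case S).

(b) $g_n+u_y\in\mathcal S$, and $A(g_n+u_y)\le0$ on $D$ in Case B.

(c) $n\int_D\iota u_y^2\le2(1-\eta)\log N$.

(d) $|u_y(y)/w-\varphi(t_0,0)|\le\varepsilon$, with $\varphi(0)$ in place of $\varphi(t_0,0)$ in Case S.

*Proof:* In Case S take $u_y=w\varphi[(\cdot-y)/h]$ and use continuity and (3.3). Consider Case B.

By regularity, choose $t_1<t_-$ and $t_2>t_+$ such that $\gamma(t_1),\gamma(t_2)\notin\mathcal B$ and (4.1)–(4.3) hold with $[t_1,t_2]$ in place of $[t_-,t_+]$. Choose a smooth $\kappa(t)\in[0,1]$ supported in $(t_1,t_2)$. Let it equal 1 except on two short end intervals, on which $\gamma$ is bounded away from $\mathcal B$.

We first create room for the nonlinear terms. Let $\chi\ge0$ be smooth, compactly supported, radial, and non-increasing in $|z|$. Put

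$$\nu(t,z)=-\exp(t)\,\chi[\exp(-t)z].$$

Take $\chi=1$ on a ball so large that $\nu=-\exp(t)$ on the support of $\varphi$. Then

$$\partial_t\nu=-\exp(t)\chi-|z|\,|\nabla\chi|\le-c(|\nu|+|\nabla\nu|)\quad\text{on }[t_1,t_2]\times\mathbb R^k.$$

For small $\delta>0$, the function $\varphi_1=\varphi+\delta\nu$ still satisfies (4.2) with some constant below $M$, and it satisfies (4.3). Put $Q=|\varphi_1|+|\nabla\varphi_1|$. Considering points on and off the support of $\varphi$ separately gives

$$e(t)\,\partial_t\varphi_1\le\vartheta\beta[\gamma(t)]-cQ.\tag{8.7}$$

For $y'\in\mathbb R^d$, let $\zeta(y')\in\mathbb R^k$ be the position at time $t_0$ of the characteristic through $y'$. Let $\bar e(y')=\exp(-\int_{t_0}^{y_1'}a)$, the integral being along that characteristic. Then $\zeta\in C^2$, $\bar e\in C^1$, and

$$\partial_1\zeta+v\cdot\bar\nabla\zeta=0,\qquad L\bar e=0,\qquad\nabla\zeta[\gamma(t)]=Z(t),\qquad\bar e[\gamma(t)]=e(t).$$

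Mollify $\zeta$ and $\bar e$ at scale $h^{1+1/s}$ to obtain $\zeta_n$ and $e_n$. On compact sets, $\zeta_n-\zeta=o(h)$ in $C^1$ and $e_n\to\bar e$ in $C^1$. In addition,

$$h^{j-1}\nabla^j\zeta_n=O[h^{1-(j-2)/s}]\ \ (2\le j\le s),\qquad h^j\nabla^je_n=O[h^{1-(j-1)/s}]\ \ (1\le j\le s),$$

and these quantities tend to 0. Define

$$u_y(y')=w\,\kappa(y_1')\,e_n(y')\,\varphi_1\!\left[y_1',\frac{\zeta_n(y')-\zeta(y)}h\right].$$

Property (a) is immediate. Property (d) holds for small $\delta$ and a small neighborhood. On the support of $u_y$, $y'$ is within $C(|y-x|+h)$ of $\gamma(y_1')$. A change of variables, (4.3), and (3.3) give (c).

The chain rule gives, uniformly,

$$\nabla^su_y=\kappa\,\bar e\,(\nabla\zeta)^*\nabla_z^s\varphi_1+o(1).$$

By (4.2) and convexity, $g_n+u_y\in\mathcal S$ for a small neighborhood and large $n$.

It remains to check the restriction on the support of $u_y$ in $D$. On the two end intervals, $Ag\le-c$ and $g_n+u_y\to g$ in $C^1$, so the restriction holds. Between them $\kappa=1$, and (8.7) gives

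$$Lu_y=w[\bar e\,\partial_t\varphi_1+o(1)Q]\le w\{\vartheta\beta[\gamma(y_1')]-cQ/2\}$$

for a small neighborhood and large $n$. Also $|u_y|\le CwQ$ and $|\nabla u_y|\le CwQ/h$. The coefficients of the linearizations at $g_n$ and $g$ differ by $O(w)$. Hence Assumption 2(iii) gives

$$A(g_n+u_y)-Ag_n-Lu_y=o(w)\,Q.$$

Finally, $Ag_n\le-w\vartheta\beta[\gamma(y_1')]$. This is immediate if $\Delta=0$, and otherwise it follows from $\vartheta<1$ and $\beta>0$. Adding the three relations gives $A(g_n+u_y)\le0$. Q.E.D.

**Proof of Theorem 5.3:** Because $C^\pm$ is bounded on $E$, the second assertion follows from the first applied with a smaller $\varepsilon$.

By Lusin's theorem there is a compact set $E_1\subset E$ of regular points such that $\operatorname{Leb}(E\setminus E_1)\le\varepsilon/2$ and $C^\pm$ is continuous on $E_1$. We may assume that $E_1$ has positive measure. Cover it by finitely many neighborhoods from Lemma 8.3, using nearly optimal profiles of both signs. This assigns to each *mark* $\omega=(y,\pm)\in E_1\times\{+,-\}$, measurably, a function $u_\omega$ that satisfies (a)–(c) with common constants and

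$$\pm u_\omega(y)\ge[C^\pm(y)-\varepsilon]\,w.$$

Call $\omega$ *excluded* if $g_n(y)+u_\omega(y)\notin I(y)$. Let $\hat p$ be the probability, given the data, that a uniformly distributed mark is excluded. If neither mark at $y$ is excluded, then $I(y)\supset I_n(y,-\varepsilon)$. It therefore suffices to find a local sequence under which

$$P(\hat p\ge\varepsilon/4)\le\alpha+o(1).\tag{8.8}$$

*The prior.* Let $K=\lceil N^{1-\eta/4}\rceil$. Draw independent uniform marks $\omega_1,\dots,\omega_K$ and independent fair coins $\theta_i\in\{0,1\}$. Write $u_i=u_{\omega_i}$, and call $i$ *active* if $\theta_i=1$. Let $f$ be $g_n$ plus the sum of those active $u_i$ whose supports meet the support of no other active $u_j$.

The summands have disjoint supports, so $f\in\mathcal F$ for large $n$. Every such $f$ satisfies $\|f-g_n\|\le Cw$ and $\int|f-g_n|\le CwK/N=o(w)$. Any sequence selected from these priors is therefore local. It suffices to prove (8.8) for the joint distribution of the prior and the data.

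*Likelihood ratios.* Call $i$ *isolated* if the support of $u_i$ meets no other support, active or not. By (a) and Gronwall's inequality, two supports meet with probability $O(1/N)$. Thus each $i$ is isolated with probability $1-o(1)$. Put

$$\log\mathcal L_i=\sum_{l=1}^n\frac{u_i(X_l)[Y_l-g_n(X_l)]-u_i(X_l)^2/2}{\sigma^2(X_l)},\qquad S_i=\sum_{l=1}^n\frac{u_i(X_l)^2}{\sigma^2(X_l)}.$$

Given the marks, coins, and covariates, $\log\mathcal L_i$ is $N(\pm S_i/2,S_i)$ for isolated $i$. Given the marks, $S_i$ has mean at most $2(1-\eta)\log N$ and variance $O(w^2\log N)=o(1)$. Consequently, all but $o_p(K)$ indices are isolated and satisfy

$$\mathcal L_i\ge N^{-1+\eta/2}.\tag{8.9}$$

*Many marks are excluded.* Given the coins, the active marks, and the data, the inactive marks remain independent and uniform, because $f$ does not depend on them. There are at least $K/3$ of them with probability tending to 1. Apart from an event of vanishing probability, therefore, $\hat p\ge\varepsilon/4$ implies that at least $\varepsilon K/24$ marks are excluded. By (8.9), it then also implies

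$$\Sigma\equiv\sum_{i\text{ isolated and excluded}}\frac{\mathcal L_i}{1+\mathcal L_i}\ \ge\ c\,\varepsilon N^{\eta/4}.$$

*Coverage then fails.* The quantity $\Sigma$ is a function of the marks and the data. The likelihood factors over disjoint supports. Hence, given the marks and the data, the coins of isolated indices are independent, with $P(\theta_i=1)=\mathcal L_i/(1+\mathcal L_i)$. The band covers $f$ only if $\theta_i=0$ for every isolated, excluded $i$. The conditional probability of coverage is therefore at most $\exp(-\Sigma)$.

It follows that $P(\hat p\ge\varepsilon/4\text{ and the band covers }f)\to0$. The probability of non-coverage is at most $\alpha+o(1)$ by uniform validity. This proves (8.8). Q.E.D.

### 8.5 *Proof of Corollary 6.1*

Here $e=J=1$, $\lambda=\iota(\gamma)$, and $Z=(-1,1)$. A weak profile is thus non-increasing in $t$ and satisfies $|\partial_z^2\varphi|\le M/2$.

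Suppose that $\phi(0)=1$ and $|\phi''|\le1$. Integration against the triangular kernel $(1-|z|/r)_+/r$ gives

$$1\le\Big[\frac2{3r}\int\phi^2\Big]^{1/2}+\frac{r^2}{12}.$$

Taking $r^2=12/5$ yields $\int\phi^2\ge1.487$. By scaling, a function with value $y>0$ at 0 and second derivative bounded by $M/2$ has squared $L^2$ norm at least $1.487\,y^{5/2}(M/2)^{-1/2}$. This applies at every $t<t_0$ with $y=\varphi(t_0,0)$. Since $1.487^{-2/5}<0.854$, (4.3) gives the upper bound on $C^+$.

For the lower bound, let $\phi(z)$ equal $1-z^2/2$ for $|z|\le1$, $(2-|z|)^2/2$ for $1\le|z|\le2$, and 0 elsewhere. Then $\phi\ge0$, $|\phi''|\le1$, and $\int\phi^2=23/15$. The function

$$\varphi(t,z)=1(t\le t_0)\,y\,\phi[z(M/2y)^{1/2}],\qquad y=(M/2)^{1/5}(23\,\mathcal I_-/15)^{-2/5},$$

is a weak profile. Lemma 8.2 and $(23/15)^{-2/5}>0.842$ give the lower bound. The argument for $C^-$ is symmetric.

For the oracle band, $Af=0$ on $\hat{\mathcal F}$, so the first bound in (8.2) is two-sided. The limit $\varphi$ in Section 8.3 is then independent of $t$. The kernel inequality, applied at all $t$, gives $|\varphi(t_0,0)|\le C^0$.

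Finally, convexity gives

$$\mathcal I_-^{-2/5}+\mathcal I_+^{-2/5}\ge2\cdot2^{2/5}(\mathcal I_-+\mathcal I_+)^{-2/5},$$

and $(0.842/0.854)\,2^{2/5}>1.30$. Q.E.D.
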